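# Minimax rates for estimating β-mixing coefficients of processes with infinite memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The β-mixing coefficients of a time series can be estimated consistently from one sample path, but rates of convergence have been available only for Markov processes. We give an estimator that is $L_1$-risk consistent for every stationary β-mixing process, and we bound its risk for chains with infinite memory on a finite alphabet or an interval. Over such chains, uniformly consistent estimation is possible if and only if the bound on the influence of the remote past is square summable. Without knowing that bound, the estimator attains the minimax rate up to constants under polynomial decay, and up to logarithmic factors under geometric decay.

## 1 Introduction

Guarantees for learning from dependent data usually contain the β-mixing coefficients $\beta(a)$, which measure how far the past is from being independent of the future $a$ steps ahead. They appear in the empirical process bounds of Yu [22], the model selection bounds of Meir [15] and the stability bounds of Mohri and Rostamizadeh [16]. To use an estimate of $\beta(a)$ in such a bound, one needs to know how accurate the estimate is.

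McDonald, Shalizi and Schervish [13, 14] proposed the first estimator. They replace the past and the future by blocks of length $d$, which gives a coefficient $\beta^d(a)$, and estimate the laws of these blocks by histograms.

**Theorem 1.1 ([13], briefly).** *For a stationary β-mixing process with sufficiently regular densities, the histogram estimator converges to $\beta(a)$ in probability when $d$ grows suitably with the sample size $n$.*

The theorem has no rate, because nothing controls $\beta(a)-\beta^d(a)$. Its authors left this problem open, and suggested that the answer depends on the tail of the sequence of mixing coefficients.

Later work has gone in two directions. For general processes the results are asymptotic. Khaleghi and Lugosi [11] estimate $\sum_a\beta(a)$ strongly consistently under ergodicity, and the individual coefficients under summability. Yao [21] treats the sum of the φ-mixing coefficients. For Markov processes, where $\beta^1(a)=\beta(a)$, there are rates. Grünewälder and Khaleghi [7] obtain $O(n^{-1/2}\log n)$ for finite geometrically ergodic chains, and nonparametric rates for real-valued ones. Wolfer and Alquier [19] allow weaker ergodicity conditions. Alquier and Doukhan [1] consider chains with infinite memory, but estimate a different dependence coefficient. We know of no published rate for $\beta(a)$ over a nonparametric class with infinite memory.

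We give such rates, with lower bounds. Suppose that changing the past beyond its latest $k$ values changes the conditional density of the next observation by at most $\gamma_k$. Then $\beta(a)$ is uniformly estimable exactly when $\sum_k\gamma_k^2<\infty$, and the minimax rates are as follows.

| memory | alphabet of size $q$ | $[0,1]$, Hölder exponent $\alpha$ |
|---|---|---|
| $\gamma_k\asymp k^{-s}$, $s>1/2$ | $(\log n)^{1/2-s}$ | $(\log n/\log\log n)^{1/2-s}$ |
| $\gamma_k\asymp e^{-bk}$ | $n^{-b/(2b+\log q)}$ | $\exp(-\sqrt{\alpha b\log n})$ |

The first row is sharp up to constants, and the second up to powers of $\log n$. For each state space, one estimator attains all these rates and is also consistent for every β-mixing process. We show in addition that the tail of the mixing coefficients gives no uniform rate, even when it is identically zero. The approximation error is controlled instead by a conditional mixing coefficient.

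Section 2 defines the estimator and states the results. Section 3 bounds the $L_1$ error of the density estimate on which it is built. Section 4 proves the results of Section 2, and Section 5 discusses what remains open.

## 2 Estimation of β-mixing with infinite memory

Let $(X_t)_{t\in\mathbb Z}$ be stationary with values in $\mathcal X$. Either $\mathcal X=\{1,\dots,q\}$ with $q\ge2$ (the *finite case*) or $\mathcal X=[0,1]$ (the *interval case*). A real-valued process can be mapped into $[0,1]$ without changing its mixing coefficients.

Let $\lambda$ be the uniform distribution on $\mathcal X$. Densities and $L_1$ norms refer to products of $\lambda$. We write $X_i^j=(X_i,\dots,X_j)$ and $\mathbb P_i^j$ for its law. Other laws are written $\mathcal L(\cdot)$, and $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. The lag $a\ge1$ is fixed throughout.

### 2.1 Definitions

**Definition 2.1 (Mixing coefficients).** Put
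$$\beta(a)=\mathbb E\big\|\mathcal L(X_a^\infty\mid X_{-\infty}^0)-\mathbb P_a^\infty\big\|,\qquad 
\tau(k)=\mathbb E\big\|\mathcal L(X_1^\infty\mid X_{-\infty}^0)-\mathcal L(X_1^\infty\mid X_{1-k}^0)\big\|.$$
The process is *β-mixing* if $\beta(j)\to0$ as $j\to\infty$.

Equivalently, $\beta(a)$ is the distance between the law of $(X_{-\infty}^0,X_a^\infty)$ and the product of its marginals. The conditional coefficient $\tau(k)$ vanishes for Markov processes of order $k$. We also use
$$J=\mathbb E\int\Big(\frac{d\mathcal L(X_1^\infty\mid X_{-\infty}^0)}{d\mathbb P_1^\infty}\Big)^2d\mathbb P_1^\infty,$$
with $J=\infty$ if absolute continuity fails.

A *past* is a sequence $x=(x_1,x_2,\dots)$, listed most recent value first. The process has *kernel* $g$ if $g(\cdot\mid X_{t-1},X_{t-2},\dots)$ is the conditional density of $X_t$ given $X_{-\infty}^{t-1}$.

**Definition 2.2 (Chains with infinite memory).** Fix $\delta\in(0,1)$, $L>0$, $\alpha\in(0,1]$ and a nonincreasing nonnegative sequence $\gamma=(\gamma_k)_{k\ge0}$. The class $\mathcal G(\gamma)$ consists of the stationary β-mixing processes with a kernel satisfying:

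- **(G1)** $g\ge\delta$.
- **(G2)** $|g(y\mid x)-g(y\mid x')|\le\gamma_k$ whenever $x$ and $x'$ agree in their first $k$ coordinates.
- **(G3)** In the interval case, changing any one of $y,x_1,x_2,\dots$ by $u$ changes $g(y\mid x)$ by at most $L|u|^\alpha$.

The minimax risk is
$$R_n(\gamma)=\inf_T\sup_{\mathcal G(\gamma)}\mathbb E|T(X_1^n)-\beta(a)|.$$
Positive constants $c,C$ may depend on $a$, $\mathcal X$ and the parameters of the class, and may change from line to line.

### 2.2 Results

Let $M=2d+a-1$. For a law $\mu$ on $\mathcal X^M$, let $B_d(\mu)$ be the distance between the joint law of the first $d$ and last $d$ coordinates and the product of their two marginals. Then $\beta^d(a)=B_d(\mathbb P_1^M)$, and the triangle inequality gives
$$|B_d(\mu)-B_d(\nu)|\le3\|\mu-\nu\|.\tag{1}$$

We estimate $\mathbb P_1^M$ by averaging forecasts. A *predictor* $Q$ is a law on sequences specified by positive conditional densities $Q(y\mid X_1^t)$, $t\ge0$. Let $Q_t$ be the law it assigns to the next $M$ values after seeing $X_1^t$. Define
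$$\widehat P=\frac1n\sum_{t=1}^nQ_t,\qquad \check\beta^d(a)=B_d(\widehat P).\tag{2}$$

Our estimator makes three choices.

1. *The predictor.* In the interval case, divide $[0,1]$ into $m$ equal bins. In the finite case the bins are the letters, and always $m=q$. The predictor $Q^{k,m}$ uses $\lambda$ for the first $k$ observations. After that it spreads mass $(N_j+1)/(N_1+\dots+N_m+m)$ uniformly over bin $j$. Here $N_j$ counts the earlier occasions on which the current string of $k$ bins was followed by bin $j$. We use the mixture $Q=\sum_{k\ge0,m\ge1}2^{-k-1-m}Q^{k,m}$ in the interval case, and $Q=\sum_{k\ge0}2^{-k-1}Q^{k,q}$ in the finite case.

2. *The block length.* We take $d_n=\lceil\log_2n\rceil$ in the finite case, and $d_n=\lceil\log n/\log\log n\rceil$ in the interval case.

3. *A safeguard.* Let $\ell=\lceil\log\log n\rceil$ and $\eta_n=1/\log(\ell+1)$. Bin the data, using $2^\ell$ bins in the interval case. Let $\widetilde\beta_n$ be $B_\ell$ applied to the empirical law of all binned blocks of length $2\ell+a-1$. This is a coarse version of the estimator in [13].

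Let $\widehat\beta_n(a)$ be the point of $[\widetilde\beta_n-\eta_n,\widetilde\beta_n+\eta_n]$ nearest to $\check\beta^{d_n}(a)$. Set it to zero for the finitely many $n$ at which this is undefined. It uses none of $\gamma,\delta,L,\alpha$. Write $U_n(\gamma)=\sup_{\mathcal G(\gamma)}\mathbb E|\widehat\beta_n(a)-\beta(a)|$.

**Theorem 2.3.** *For every stationary β-mixing process, $\mathbb E|\widehat\beta_n(a)-\beta(a)|\to0$. Moreover:*

*(i) If $\sum_k\gamma_k^2<\infty$, then $U_n(\gamma)\to0$. If $\sum_k\gamma_k^2=\infty$, then $\inf_nR_n(\gamma)>0$.*

*(ii) If $\gamma_k=L(k+1)^{-s}$ with $s>1/2$, then for all large $n$,*
$$c\,d_n^{1/2-s}\le R_n(\gamma)\le U_n(\gamma)\le C\,d_n^{1/2-s}.$$

*(iii) If $\gamma_k=Le^{-bk}$ with $b>0$, then for all large $n$,*
$$c\,r_n(\log n)^{-3}\le R_n(\gamma)\le U_n(\gamma)\le C\,r_n\log n,$$
*where $r_n=n^{-b/(2b+\log q)}$ in the finite case and $r_n=\exp(-\sqrt{\alpha b\log n})$ in the interval case.*

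The upper bounds come from a finite-sample inequality for the full coefficient $\beta(a)$. It holds for any predictor and does not require (G1)–(G3). Define the *redundancy*
$$\operatorname{Red}(N)=\sum_{t=1}^Ne_t,\qquad e_t=\mathbb E\,\mathrm{KL}\big(g(\cdot\mid X_{t-1},X_{t-2},\dots)\,\big\|\,Q(\cdot\mid X_1^{t-1})\big).$$

**Theorem 2.4.** *For every stationary process with a kernel, every predictor and all positive integers $n,d,k$,*
$$\mathbb E|\check\beta^d(a)-\beta(a)|\le2\tau(d)+3\sqrt{\frac{M\operatorname{Red}(n+M)}{2n}}+3\Big(\tau(k)+\beta(k)+\sqrt{\frac{kJ}{2n}}\Big).$$

A mixing rate alone cannot give uniform guarantees of this kind.

**Theorem 2.5.** *Consider the stationary binary processes with $\beta(j)=0$ for all $j>a$. Over this class, $\sup\{\beta(a)-\beta^d(a)\}\ge1/2$ for every $d$, and the minimax risk for estimating $\beta(a)$ is at least $1/4$ for every $n$.*

For smaller models, Theorem 2.4 gives faster rates. For example, the rate obtained in [7] for finite Markov chains extends to hidden Markov models, with no identifiability condition.

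**Corollary 2.6.** *Consider stationary hidden Markov models with $S$ hidden states, $q$ letters, and all transition and emission probabilities at least $\delta$. For a suitable predictor and block length, the estimator (2) has risk $O(n^{-1/2}\log n)$ uniformly over these models.*

*Proof.* These models have kernels satisfying (G1) and (G2), with $\gamma_k=Ce^{-ck}$ and constants depending only on $S,q,\delta$ [2]. Let $Q$ be the uniform mixture of the stationary models in a $1/n$-net of the parameter set, for the supremum norm. The net can be chosen with polynomially many points.

Given the observed past, any path of $N\le2n$ hidden and observed values has probability at most $\delta^{-1}(1+1/(n\delta))^{2N}$ times its probability under the nearest net point. Hence $\operatorname{Red}(2n)\le C\log n$. Take $d$ to be a large multiple of $\log n$ and $k=d^2+1$. Theorem 2.4 and Lemma 4.2 below give the claim. ∎

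## 3 $L_1$ convergence of averaged forecasts

Averaging sequential forecasts is a standard way to turn a redundancy bound into a density estimate; see Yang and Barron [20]. Han, Jiang and Wu [8] use it to predict processes with infinite memory. Mixing over Markov orders and quantizations follows Ryabko [18]. Here the target is the stationary law of a long block. The length of the block enters the bound only through a square root, whereas a histogram has exponentially many cells.

**Theorem 3.1.** *Under the conditions of Theorem 2.4,*
$$\mathbb E\|\widehat P-\mathbb P_1^M\|\le\sqrt{\frac{M\operatorname{Red}(n+M)}{2n}}+\tau(k)+\beta(k)+\sqrt{\frac{kJ}{2n}}.$$

The proof uses a coupling lemma and its consequence for averages of random measures.

**Lemma 3.2 (Berbee [3]; see also [7, Lemma 6]).** *Take successive blocks of a stationary process, each beginning at least $k$ steps after the previous one ends. On an enlarged probability space there are independent blocks with the same marginal laws, each differing from the original with probability at most $\beta(k)$.*

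**Lemma 3.3.** *Let $\nu_t=\nu(X_{t-k+1}^t)$ be a random probability measure with mean $\bar\nu$. Suppose that $\mathbb E\int(d\nu_t/d\bar\nu)^2d\bar\nu\le J'$. Then*
$$\mathbb E\Big\|\frac1N\sum_{t=1}^N\nu_t-\bar\nu\Big\|\le\beta(k)+\sqrt{\frac{kJ'}{2N}}.$$

*Proof.* Split the times into residue classes modulo $2k$, of sizes $N_1,\dots,N_{2k}$. Within class $i$, Lemma 3.2 replaces the $\nu_t$ by independent copies $\nu_t^*$. This changes their sum by at most $N_i\beta(k)$ in expected norm. Bounding the $L_1(\bar\nu)$ norm by the $L_2(\bar\nu)$ norm gives $\mathbb E\|\sum(\nu_t^*-\bar\nu)\|\le\frac12\sqrt{N_iJ'}$. Sum over the classes and use $\sum_i\sqrt{N_i}\le\sqrt{2kN}$. ∎

*Proof of Theorem 3.1.* Let $\Pi_t=\mathcal L(X_{t+1}^{t+M}\mid X_{-\infty}^t)$. By the chain rule,
$$\mathbb E\,\mathrm{KL}(\Pi_t\|Q_t)=e_{t+1}+\dots+e_{t+M}.$$
Each $e_j$ is nonnegative and occurs in at most $M$ of these sums. Pinsker's and Jensen's inequalities therefore give
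$$\frac1n\sum_{t=1}^n\mathbb E\|\Pi_t-Q_t\|\le\sqrt{\frac{M\operatorname{Red}(n+M)}{2n}}.$$
Let $\nu_t=\mathcal L(X_{t+1}^{t+M}\mid X_{t-k+1}^t)$. Then $\mathbb E\|\Pi_t-\nu_t\|\le\tau(k)$, and $\nu_t$ has mean $\mathbb P_1^M$. By conditional Jensen, it satisfies the hypothesis of Lemma 3.3 with $J'=J$. The triangle inequality completes the proof. ∎

## 4 Proofs

Theorem 2.4 needs one more ingredient, a bound on the approximation error.

**Lemma 4.1.** *For every stationary process, $0\le\beta(a)-\beta^d(a)\le2\tau(d)$.*

*Proof.* For random elements $A,U,W$, put
$$\beta(A;W\mid U)=\mathbb E\|\mathcal L(W\mid A,U)-\mathcal L(W\mid U)\|,$$
and write $\beta(A;W)$ when $U$ is constant. This is the distance from the law of $(A,U,W)$ to the law with the same $(A,U)$ and $(U,W)$ marginals under which $A$ and $W$ are independent given $U$. So it is symmetric in $A$ and $W$, and it does not increase when either is replaced by a function of itself. In particular $\beta^d(a)\le\beta(a)$. The triangle inequality gives
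$$\beta((A,U);W)\le\beta(U;W)+\beta(A;W\mid U).$$
Apply this twice, with $A=X_{-\infty}^{-d}$, $U=X_{1-d}^0$, $V=X_a^{a+d-1}$ and $Z=X_{a+d}^\infty$:
$$\beta(a)\le\beta(U;V)+\beta(Z;U\mid V)+\beta(A;(V,Z)\mid U).$$
The first term is $\beta^d(a)$. Each of the others is at most $\tau(d)$, by monotonicity and stationarity. ∎

*Proof of Theorem 2.4.* Combine Lemma 4.1, inequality (1) and Theorem 3.1. ∎

The next two lemmas bound the terms of Theorem 2.4 over $\mathcal G(\gamma)$. Write $\Gamma(k)=(\sum_{j\ge k}\gamma_j^2)^{1/2}$, and let $P_x$ be the law of $X_1^\infty$ generated by $g$ from the past $x$.

Square summability is the uniqueness condition of Johansson and Öberg [9]. Its consequences for mixing were studied in [5, 6], and the first lemma follows the same likelihood-ratio and coupling approach.

**Lemma 4.2.** *Suppose that (G1) and (G2) hold with $\Gamma(0)<\infty$. If $x,x'$ agree in their first $k\ge0$ coordinates, then*
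$$\int(dP_{x'}/dP_x)^2\,dP_x\le\exp\{\Gamma(k)^2/\delta\}.\tag{3}$$
*There are $C$ and $\rho<1$, depending only on $\delta$ and $\Gamma(0)$, such that for all $k\ge1$,*
$$J\le C,\qquad\tau(k)\le C\Gamma(k),\qquad\beta(k^2+1)\le\rho^k+C\Gamma(k).$$

*Proof.* Along a common continuation, the two conditional densities at step $t$ differ by at most $\gamma_{k+t-1}$. The conditional second moment of their ratio is therefore at most $1+\gamma_{k+t-1}^2/\delta$. So the likelihood-ratio martingale is bounded in $L_2$, and (3) follows.

Since $\mathbb P_1^\infty$ is a mixture of the $P_x$, convexity of the $\chi^2$ divergence gives $J\le e^{\Gamma(0)^2/\delta}$. By (3) and Jensen's inequality, $\mathrm{KL}(P_{x'}\|P_x)\le\Gamma(k)^2/\delta$. Pinsker's inequality gives $\|P_x-P_{x'}\|\le C\Gamma(k)$, and averaging gives the bound on $\tau(k)$.

The inequality $\|\mu-\nu\|\le1-\frac12e^{-\mathrm{KL}(\mu\|\nu)}$ shows that $\|P_x-P_{x'}\|\le\rho<1$ for all $x,x'$. Let $u(j)$ be the supremum, over pairs of pasts, of the distance between the laws of $X_{j+1}^\infty$. Couple the first $k$ values maximally. They disagree with probability at most $\rho$. If they agree, the laws of the remaining futures are within $C\Gamma(k)$. Hence
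$$u(j+k)\le\rho\,u(j)+C\Gamma(k).$$
Iterating gives $\beta(k^2+1)\le u(k^2)\le\rho^k+C\Gamma(k)/(1-\rho)$. ∎

**Lemma 4.3.** *For the mixture predictor, every process in $\mathcal G(\gamma)$, and all $k\ge0$, $m\ge2$, $N\geq 1$,*
$$\operatorname{Red}(N)\le C\big\{N\gamma_k^2+N(k+1)^2m^{-2\alpha}+m^{k+1}\log(N+1)\big\}.$$
*In the finite case, $m=q$ and the middle term is absent.*

*Proof.* For each string of $k$ bins, choose one past whose first $k$ coordinates lie in those bins. Define $\bar g(y\mid x)$ by replacing $x$ with its representative and averaging $g$ over the bin of $y$. Then $\bar g\ge\delta$ and
$$|g-\bar g|\le\gamma_k+L(k+1)m^{-\alpha},$$
without the last term in the finite case. The divergence $\mathrm{KL}(g\|\bar g)$ at each step is at most $\delta^{-1}$ times the square of this bound.

Suppose a given string of $k$ bins is followed $N'$ times by another observation, with bin counts $N_1,\dots,N_m$. The predictor $Q^{k,m}$ gives this sequence of bins probability
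$$\binom{N'+m-1}{m-1}^{-1}\binom{N'}{N_1,\dots,N_m}^{-1}\ge(N+1)^{-m}\prod_jp_j^{N_j}$$
for every probability vector $(p_j)$. So after time $k$, its total log loss exceeds that of $\bar g$ by at most $m^{k+1}\log(N+1)$.

The first $k$ observations cost at most $Ck$, because $g\le q$ in the finite case and $g\le1+L$ in the interval case. The mixture weight costs at most $k+1+m$. Both costs are absorbed in the last term. ∎

*Proof of Theorem 2.3: consistency and upper bounds.* Let $k_n=\lceil\log^2n\rceil^2+1$ and $M'=2\ell+a-1$. Let $\beta_n^*$ be $B_\ell$ applied to the true binned law of $X_1^{M'}$.

Apply Lemma 3.3 to the point masses at the binned blocks, with $k=k_n\ge M'$. We may take $J'$ to be the number of cells, which is $n^{o(1)}$. By (1),
$$\mathbb E|\widetilde\beta_n-\beta_n^*|\le3\beta(k_n)+n^{-1/2+o(1)}.\tag{4}$$
The finite σ-fields defining $\beta_n^*$ increase and generate the product σ-field of $(X_{-\infty}^0,X_a^\infty)$. Every event can be approximated by events in their union, under the sum of the joint law and the product law. Hence $\beta_n^*\uparrow\beta(a)$, as in [13, Lemma 4.2]. Since $|\widehat\beta_n(a)-\widetilde\beta_n|\le\eta_n\to0$, consistency follows.

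Now take a process in $\mathcal G(\gamma)$ with $\Gamma(0)<\infty$. The density of $X_1^{M'}$ is an average, over pasts, of products of $M'$ values of $g$. In the interval case, moving within a cell multiplies each factor by at most $1+LM'2^{-\alpha\ell}/\delta$. So the density is within $C\ell^22^{-\alpha\ell}$ of its cellwise average in $L_1$. By (1) and Lemmas 4.1 and 4.2, in both cases
$$\beta(a)-\beta_n^*\le\theta_n:=C\Gamma(\ell)+C\ell^22^{-\alpha\ell}.$$
Projection onto an interval is a contraction, so
$$|\widehat\beta_n(a)-\beta(a)|\le|\check\beta^{d_n}(a)-\beta(a)|+|\widetilde\beta_n-\beta_n^*|+(\theta_n-\eta_n)_+.$$
Apply Theorem 2.4 with its free parameter equal to $k_n$, together with (4) and Lemmas 4.2 and 4.3. For large $n$ and all $k,m$ as in Lemma 4.3,
$$U_n(\gamma)\le C\Gamma(d_n)+C\sqrt{d_n}\Big(\gamma_k+\frac{k+1}{m^\alpha}+\sqrt{\frac{m^{k+1}\log n}{n}}\Big)+n^{-1/2+o(1)}+(\theta_n-\eta_n)_+.\tag{5}$$
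The term $(k+1)/m^\alpha$ is absent in the finite case. The last term tends to zero. In (ii) and (iii) it is eventually equal to zero, since $\theta_n$ then decays at least as fast as a power of $\ell$.

For (i) and (ii), take $k=\lfloor\frac12\log_qn\rfloor$ in the finite case. In the interval case take $m=\lceil(\log n)^A\rceil$ and $k=\lfloor d_n/(2A)\rfloor$, for a constant $A$. In both cases $k\asymp d_n$ and $m^{k+1}=n^{1/2+o(1)}$. Monotonicity of $\gamma$ gives $\sqrt k\,\gamma_k\le C\Gamma(\lfloor k/2\rfloor)$. Thus
$$U_n(\gamma)\le C\Gamma(\lfloor cd_n\rfloor)+C(\log n)^{3/2-A\alpha}+n^{-1/4+o(1)}.$$
Taking $A$ large enough proves both upper bounds.

For (iii), take $k=\lceil\log n/(2b+\log q)\rceil$ in the finite case. In the interval case take
$$k=\lfloor\sqrt{\alpha\log n/b}\rfloor-2,\qquad m=\lceil e^{bk/\alpha}\rceil,$$
so that $bk(k+1)/\alpha+2bk\le b(k+2)^2/\alpha\le\log n$. In both cases $e^{-bk}\asymp r_n$ and $m^{k+1}/n\le Cr_n^2$. Also $\Gamma(d_n)+n^{-1/2+o(1)}=O(r_n)$. So (5) gives $U_n(\gamma)\le Cr_n\log n$. ∎

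The lower bounds share three ingredients.

First, fix a function $\varphi:\mathcal X\to[-1,1]$ with mean zero. In the finite case let $\varphi(1)=1$, $\varphi(2)=-1$ and $\varphi=0$ elsewhere. In the interval case let $\varphi(y)=2y-1$. Put $v=\int\varphi^2d\lambda$.

Second, every kernel below depends on only the latest $D$ values, for some $D$, and satisfies $|g-1|\le\epsilon<1$. The law of the next $D$ values then dominates $(1-\epsilon)^D\lambda^D$. So the kernel has a unique stationary process, and this process is β-mixing. A *run* consists of $D$ independent uniform values $X_{1-D}^0$ followed by $2n$ steps of the kernel. The law of its last $n$ values is within
$$\big(1-(1-\epsilon)^D\big)^{\lfloor n/D\rfloor}$$
of the law of a stationary sample. This is $o(1)$ when $D=O(\log n)$ and $\epsilon\to0$. In that regime it suffices to compare runs.

Third, we use the usual reduction to testing.

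**Lemma 4.4.** *Let $\pi_0,\pi_1$ be priors on $\mathcal G(\gamma)$ whose mixture laws for $X_1^n$ are within distance $\zeta$. If $\pi_0\{\beta(a)\le u\}\ge1-\zeta$ and $\pi_1\{\beta(a)\ge u+h\}\ge p_1$ for some $h>0$, then $R_n(\gamma)\ge h(p_1-2\zeta)/4$.*

*Proof.* For an estimator $T$, let $z$ be the probability that $T\ge u+h/2$ under $\pi_0$. An error of at least $h/2$ has probability at least $z-\zeta$ under $\pi_0$, and at least $p_1-z-\zeta$ under $\pi_1$. Average the two bounds. ∎

The next lemma shows that many weak interactions between past and future add up in $\ell_2$.

**Lemma 4.5.** *Let $d\ge a$, $D_j=2^{j+1}d$, $\epsilon_1,\dots,\epsilon_I\ge0$ and $\xi:\mathcal X^d\to[-1,1]$. Put*
$$g(y\mid x)=1+\varphi(y)\,\xi(x_1,\dots,x_d)\,f(x),\qquad f(x)=\sum_{j=1}^I\epsilon_j\varphi(x_{D_j}),\tag{6}$$
$$\bar\epsilon_t=\sum_{j:D_j\ge t}\epsilon_j,\qquad\sigma^2=\sum_{t\ge1}\bar\epsilon_t^{\,2}.$$
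*Suppose $0<\sigma\le1$. Then $g\ge1/2$, and $g$ satisfies (G2) with the sequence $2\bar\epsilon_{k+1}$. If also $\xi(X_d,\dots,X_1)^2$ has mean at least $1/60$ under every $P_x$, then $\beta(a)\ge c\sigma$, where $c$ depends only on $v$.*

*Proof.* We have $|g-1|\le\bar\epsilon_1$ and $4d\,\bar\epsilon_1^{\,2}\le\sigma^2\le1$, so $g\ge1/2$. The claim about (G2) is immediate for $k\ge d$. For $k<d$ it holds because $\bar\epsilon_{k+1}=\bar\epsilon_1$. Since $\min(D_i,D_j)=2^{-|i-j|/2}\sqrt{D_iD_j}$ and $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$,
$$\sigma^2=\sum_{i,j}\epsilon_i\epsilon_j\min(D_i,D_j)\le6\sum_jD_j\epsilon_j^2.\tag{7}$$

Fix two pasts $x,x'$. Let $\xi_t$ and $f_t$ be the values of $\xi$ and $f$ used to generate $X_t$ when the past at time zero is $x$. Replacing $x$ by $x'$ adds to $f_t$ the nonrandom amount
$$\Delta_t=\sum_{j:D_j\ge t}\epsilon_j\{\varphi(x'_{D_j-t+1})-\varphi(x_{D_j-t+1})\},\qquad|\Delta_t|\le2\bar\epsilon_t.$$
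Let $\mathcal T_j=\{t:3D_j/4<t\le D_j\}$ and $\mathcal T=\bigcup_{j\le I}\mathcal T_j$. Define
$$S=\sum_{t\in\mathcal T}\Delta_t\,\xi_t\{\varphi(X_t)-v\xi_tf_t\},\qquad V=\sum_{t\in\mathcal T}\Delta_t^2.$$
For $t\in\mathcal T_j$ we have $t-d\ge a$. Each $t-D_i$ is either nonpositive or greater than $D_j/4\ge a$. So for fixed $x,x'$, the statistic $S$ is a function of $X_a^\infty$ alone.

Under $P_x$, the summands of $S$ are martingale differences bounded by $4\bar\epsilon_t$. Thus $\mathbb E_xS=0$, and $\mathbb E_xS^4\le C\sigma^4$ by Azuma's inequality. Under $P_{x'}$,
$$\mathbb E_{x'}S=v\sum_{t\in\mathcal T}\Delta_t^2\,\mathbb E_{x'}\xi_t^2\ge vV/60.$$
Let $\Lambda$ be the likelihood ratio of $X_a^\infty$ under $P_{x'}$ relative to $P_x$. By (3), $\mathbb E_x(\Lambda-1)^2\le e^{8\sigma^2}-1\le C\sigma^2$. Hölder's inequality with exponents $2,4,4$ gives
$$vV/60\le\mathbb E_x[(\Lambda-1)S]\le(\mathbb E_x|\Lambda-1|)^{1/2}\,(\mathbb E_x(\Lambda-1)^2)^{1/4}\,(\mathbb E_xS^4)^{1/4}.$$
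So the two laws of $X_a^\infty$ are at distance at least $cV^2/\sigma^3$.

Now draw $x,x'$ independently from the stationary law of the past. The mean of that distance is at most $2\beta(a)$. For $t\in\mathcal T_j$,
$$\mathbb E\Delta_t^2=2\operatorname{Var}\Big(\sum_{i\ge j}\epsilon_i\varphi(X_{t-D_i})\Big)\ge v\epsilon_j^2.$$
To see the inequality, condition on everything before time $t-D_j$. Since $g\ge1/2$, the conditional variance of $\varphi(X_{t-D_j})$ is at least $v/2$. By (7), $\mathbb EV\ge v\sigma^2/24$. Therefore $2\beta(a)\ge c(\mathbb EV)^2/\sigma^3\ge c\sigma$. ∎

*Proof of Theorem 2.3(i): lower bound.* In (6) take $d=a$ and $\xi\equiv1$. Put $\epsilon_j=u(\gamma_{D_j}-\gamma_{D_{j+1}})$ for $j<I$, and $\epsilon_I=u\gamma_{D_I}$. With the convention $D_0=0$,
$$\sigma^2=u^2\sum_{j=1}^I(D_j-D_{j-1})\gamma_{D_j}^2.$$
The sum diverges as $I\to\infty$, by Cauchy condensation. Choose $u=u_I$ so that $\sigma=1$. Then $u_I\to0$ and $\bar\epsilon_{k+1}\le u_I\gamma_k$.

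For large $I$ the process therefore belongs to $\mathcal G(\gamma)$, and $\beta(a)\ge c$ by Lemma 4.5. But $g\to1$ uniformly. So for each fixed $n$, the law of $X_1^n$ converges to that of the independent uniform process, which has $\beta(a)=0$. Lemma 4.4 gives $R_n(\gamma)\ge c/4$ for every $n$. ∎

For (ii) we choose $\xi$ at random, so that its values along the sample behave like independent signs. On a finite alphabet this is the random-sign construction familiar from uniformity testing [17]. On the interval, $\xi$ must also have a small Lipschitz constant.

*Proof of Theorem 2.3(ii): lower bound.* In the finite case let $d=\lceil3\log_qn\rceil$, and let the values $\xi(z)$, $z\in\mathcal X^d$, be independent uniform signs. Call two points *close* if they are equal.

In the interval case fix $0<\eta<s-1/2$, and let $d=\lceil4d_n/\eta\rceil$ and $r=d^{1/2-\eta}$. Take independent homogeneous Poisson processes $\Xi^+,\Xi^-$ in $\mathbb R^d$, each with an average of one point per Euclidean ball of radius $r$. Define
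$$\Theta(u)=\min\{1,d(1-u/r)_+\},\qquad\xi(z)=\Theta(\operatorname{dist}(z,\Xi^+))-\Theta(\operatorname{dist}(z,\Xi^-)).$$
Call two points *close* if their Euclidean distance is at most $2r$. The function $\xi$ takes values in $[-1,1]$ and is $2d^{1/2+\eta}$-Lipschitz. Since $(1-1/d)^d\ge1/4$,
$$\Pr\{\xi(z)=1\}\ge(1-e^{-1/4})e^{-1}>1/15.$$

In both cases, the values of $\xi$ at points of which no two are close are independent and have mean zero. Also $\mathbb E\int\xi^2\ge1/15$, so $\int\xi^2\ge1/30$ with probability at least $1/30$.

Use (6) with $I=1$ and $\epsilon_1=\epsilon=c_1d^{-s}$. If $c_1$ is small, then $2\epsilon\le\gamma_{4d}$, which gives (G2). For large $n$, (G1) holds because $\epsilon\to0$, and (G3) holds because $\epsilon d^{1/2+\eta}\to0$. This defines a prior $\pi_1$ on $\mathcal G(\gamma)$, with $\sigma=2\epsilon\sqrt d\to0$.

From any past, the law of the next $d$ values is within $\epsilon\sqrt{d/2}=o(1)$ of $\lambda^d$, by Pinsker's inequality. So for large $n$, Lemma 4.5 applies whenever $\int\xi^2\ge1/30$. Hence
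$$\pi_1\{\beta(a)\ge c\,d^{1/2-s}\}\ge1/30.$$

It remains to compare a run with independent uniform data. Put $Z_t=(X_{t-1},\dots,X_{t-d})$ for $1\le t\le2n$, and consider $t'<t$ under the uniform law. Reveal the observations in time order. Each coordinate of $Z_t$ is then uniform given everything before it, including the matching coordinate of $Z_{t'}$. This holds even if the two windows overlap.

In the finite case, it follows that $Z_t=Z_{t'}$ with probability $q^{-d}\le n^{-3}$. In the interval case, $Z_t-Z_{t'}$ has Lebesgue density at most one. So the two points are close with probability at most the volume of a ball of radius $2r$, which is at most $(Cd^{-\eta})^d=n^{-4+o(1)}$.

Thus, outside a set of uniform probability $O(1/n)$, no two of the $Z_t$ are close. At each such path, the mixture density of the run is
$$\mathbb E_\xi\prod_{t=1}^{2n}\{1+\epsilon\varphi(X_t)\varphi(X_{t-4d})\xi(Z_t)\}=1.$$
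The mixture is therefore within $O(1/n)$ of the uniform law. Apply Lemma 4.4 with $\pi_0$ concentrated on the independent uniform process, and note that $d\asymp d_n$. ∎

For (iii) we use the moment-matching method of Lepski, Nemirovski and Spokoiny [12]. The following statement is Lemma 1 of Cai and Low [4], combined with Bernstein's lower bound for polynomial approximation of $|u|$.

**Lemma 4.6 ([4, 12]).** *There is $c_*\in(0,1]$ such that, for every even $K\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $K$ and with $\mu_1-\mu_0\ge c_*/K$, where $\mu_i=\int|u|\,d\nu_i$.*

*Proof of Theorem 2.3(iii): lower bound.*

**Step 1: the priors.** For a small constant $c_1>0$, choose
$$\begin{aligned}
&d=\Big\lceil\frac{\log n}{2b+\log q}\Big\rceil,&&m=q,&&\epsilon=c_1e^{-bd}&&\text{(finite case)},\\
&d=\big\lceil\sqrt{\alpha\log n/b}\,\big\rceil,&&m=\lceil e^{bd/\alpha}\rceil,&&\epsilon=c_1e^{-bd}/d&&\text{(interval case)}.
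\end{aligned}$$
The bins divide $\mathcal X^d$ into $N=m^d$ cells, indexed by $w\in\{1,\dots,m\}^d$. In both cases, for large $n$,
$$n^c\le N\le n^2,\qquad n\epsilon^2\le c_1^2N,\qquad\epsilon/d\asymp r_n/\log n.\tag{8}$$
Moreover $\epsilon$ tends to zero faster than any power of $1/\log n$.

In the finite case let $\psi_w$ be the indicator of cell $w$. In the interval case let $\psi_w(z)=\prod_{i=1}^d\psi(mz_i-w_i+1)$. Here $\psi$ vanishes outside $[0,1]$, is antisymmetric about $1/2$, and equals $\min\{1,2du,2d(1/2-u)\}$ for $u\in[0,1/2]$. Since $\int|\psi|=1-1/d$, in both cases $\|\psi_w\|_1\ge1/(4N)$.

With $D=d+a$ and $\xi_w\in[-1,1]$, put
$$g(y\mid x)=1+\epsilon\,\varphi(y)\varphi(x_D)\sum_w\xi_w\psi_w(x_1,\dots,x_d).$$
Condition (G1) holds for large $n$. Condition (G2) holds once $2\epsilon\le Le^{-bD}$. In the interval case, changing one coordinate by $u$ changes the sum over $w$ by at most $\min(2,2dm|u|)\le2(dm|u|)^\alpha$, and $2\epsilon(dm)^\alpha\le4c_1$. So for small $c_1$ and large $n$, all these processes lie in $\mathcal G(\gamma)$.

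Let $\kappa=(d+1)q^{a-1}$ in the finite case, and $\kappa=d+1$ in the interval case. Put
$$K=2\lceil2\log_2n\rceil,\qquad p=c_*/(2\kappa K).$$
Under $\pi_i$, the $\xi_w$ are independent. Each is drawn from $\nu_i$ with probability $p$ and is zero otherwise. These two laws for $\xi_w$ still have equal moments up to order $K$.

**Step 2: an expansion of $\beta(a)$.** The process is Markov of order $D$, so $\beta(a)=\beta^D(a)$ by Lemma 4.1. Write
$$Y_{t,w}=\varphi(X_t)\varphi(X_{t-D})\psi_w(X_{t-1},\dots,X_{t-d}).$$
The stationary density of $X_{1-D}^0$ is uniformly $1+O(D\epsilon)$, because it is an average of products of $D$ values of $g$. Given $X_{1-D}^0$, the density of $X_1^{a+D-1}$ is uniformly
$$1+\epsilon\sum_{t=1}^{a+D-1}\sum_w\xi_wY_{t,w}+O(D^2\epsilon^2).$$
Let $\widetilde Y_{t,w}$ be the integral of $Y_{t,w}$ over the gap variables $X_1^{a-1}$, with respect to $\lambda^{a-1}$. It vanishes if $t<a$ or $D<t<D+a$, since one of the factors $\varphi$ is then integrated out. So the conditional density of $X_a^{a+D-1}$ is $1+\epsilon H+O(D^2\epsilon^2)$, where
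$$H=\sum_w\xi_wG_w,\qquad G_w=\sum_{t=a}^D\widetilde Y_{t,w}.$$
We have $|H|\le D$. Also $H$ integrates to zero over $X_{1-D}^0$ under $\lambda^D$, because of the factors $\varphi(X_{t-D})$. The marginal density of $X_a^{a+D-1}$ is therefore $1+O(D^2\epsilon^2)$, and
$$\beta(a)=\tfrac12\epsilon\|H\|_1+O(D^2\epsilon^2).\tag{9}$$

**Step 3: the priors separate $\beta(a)$.** At any point, at most $\kappa$ of the $G_w$ are nonzero. In the finite case, each of the $d+1$ times $t$ allows at most $q^{a-1}$ cells. In the interval case, $\widetilde Y_{t,w}$ is zero if the window $t-d,\dots,t-1$ meets the gap, and equals $Y_{t,w}$ otherwise. So each time allows at most one cell.

The term $Y_{D,w}$ involves no gap variable. It is the only term of $G_w$ involving $X_D$, and it has mean zero in $X_D$. So it equals $G_w$ minus the integral of $G_w$ over $X_D$. Consequently
$$c/N\le\tfrac12\|Y_{D,w}\|_1\le\|G_w\|_1\le D/N.$$
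Thus $A:=\sum_w\|G_w\|_1\ge c$.

The triangle inequality gives $\mathbb E_{\pi_0}\|H\|_1\le p\mu_0A$. Under $\pi_1$, keep at each point only the events on which exactly one of the relevant $\xi_w$ is nonzero. This gives $\mathbb E_{\pi_1}\|H\|_1\ge(1-\kappa p)p\mu_1A$. The difference of the means is at least
$$pA(c_*/K-\kappa p)\ge c/(dK^2).$$

Changing one $\xi_w$ changes $\|H\|_1$ by at most $2D/N$. By the Efron–Stein inequality, its variance is $O(D^2/N)$ under either prior. Both $D/\sqrt N$ and $D^2\epsilon$ are $o(1/(dK^2))$. So by (9) and Chebyshev's inequality, there are $u,h$ such that $\pi_0\{\beta(a)\le u\}\to1$ and $\pi_1\{\beta(a)\ge u+h\}\to1$, with
$$h\ge c\epsilon/(dK^2)\ge c\,r_n(\log n)^{-3}.$$

**Step 4: the mixtures are indistinguishable.** We change the prior one cell at a time. Fix $w$ and all the other coefficients, and let $P^{(z)}$ be the law of a run when $\xi_w=z$. Call $t$ a *visit* if $(X_{t-1},\dots,X_{t-d})$ lies in cell $w$.

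Given everything before time $t-d$, a visit at $t$ has probability at most $(1+\epsilon)^d/N\le2/N$. Within each residue class modulo $d$, the number of visits is thus stochastically dominated by a binomial variable with mean at most $6n/(dN)$. A binomial variable is at least $j$ with probability at most $2^{-j}$ whenever $j$ is at least six times its mean. Set
$$V=d\,\big\lceil36n/(dN)+5\log_2n\big\rceil,$$
and let $F$ be the event that there are at most $V$ visits. Then $P^{(z)}(F^c)\le dn^{-5}$ for all $z\in[-1,1]$. By (8), $\epsilon^2V\le36c_1^2+o(1)\le1/4$ when $c_1$ is small.

Let $W_1,W_2,\dots$ be the values of $Y_{t,w}$ at successive visits, set to zero after the last visit. Visits are predictable, and under $P^{(0)}$ the observation at a visit is conditionally uniform. So under $P^{(0)}$ the $W_i$ are martingale differences bounded by one.

Let $E_{j,i}$ be the elementary symmetric polynomial of degree $j$ in $W_1,\dots,W_i$. It satisfies
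$$E_{j,i}=E_{j,i-1}+W_iE_{j-1,i-1},$$
and the two terms on the right are orthogonal. By induction, $\mathbb E^{(0)}E_{j,V}^2\le\binom Vj\le V^j$. On $F$,
$$\frac{dP^{(z)}}{dP^{(0)}}=\prod_{i=1}^V(1+\epsilon zW_i)=\sum_{j=0}^V(\epsilon z)^jE_{j,V}.$$
Integrate $z$ against the two priors and subtract. The terms with $j\le K$ cancel, so the two mixtures are within distance
$$\sum_{j>K}(\epsilon\sqrt V)^j+dn^{-5}\le2^{-K}+dn^{-5}\le2n^{-4}.$$
This bound persists after averaging over the other coefficients. Summing over the $N\le n^2$ cells, the laws of a run under $\pi_0$ and $\pi_1$ are within $2n^{-2}$. Step 3 and Lemma 4.4 complete the proof. ∎

The last proof perturbs a parity process of the kind used in counterexamples to filter stability; see Kaijser [10].

*Proof of Theorem 2.5.* Let $Y_t$ be independent signs with mean $\mu\in[0,1)$, and put $X_t=Y_tY_{t-a}$. Then $\beta(j)=0$ for $j>a$. For $\mu=0$ the $X_t$ are independent, so $\beta(a)=0$.

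Let $\mu>0$. The past $X_{-\infty}^0$ determines the products $Y_0Y_{-ja}$ for $j\ge1$. Their averages converge almost surely to $\mu Y_0$, so the past determines $Y_0$. Likewise $X_a^\infty$ determines the products $Y_0Y_{ja}$, and hence $Y_0$. The two reconstructions of $Y_0$ agree with probability one under the joint law. Under the product law they agree with probability $(1+\mu^2)/2$. Thus $\beta(a)\ge(1-\mu^2)/2$.

As $\mu\downarrow0$, every finite-dimensional law converges to the uniform law. Hence $\beta^d(a)\to0$ for each $d$, which proves the first claim. For the second, we may assume the estimator $T$ takes values in $[0,1]$. Let $t$ be its mean at $\mu=0$. Its risk at $\mu=0$ is $t$, and the lower limit of its risk as $\mu\downarrow0$ is at least $1/2-t$. One of these is at least $1/4$. ∎

## 5 Discussion

For the chains considered here, the difficulty of estimating $\beta(a)$ is set by how much the remote past matters once the recent past is known. Under polynomial decay, the estimator uses about $d_n$ steps of memory. The interactions it misses accumulate in $\ell_2$, which gives both the rate $\Gamma(d_n)$ and the threshold at square summability. On the interval, $d_n$ has the same order as the block length $\exp\{W(\log n)\}$ proposed in [13], where $W$ is the Lambert function.

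Under geometric decay, the upper and lower bounds differ by a factor $\log^4n$. We have not determined the exact logarithmic factor. Polynomial approximation of the absolute value, as in [4, 12], may improve the upper bound.

Condition (G1) excludes chains with forbidden transitions, and many models with unbounded innovations after they are mapped to $[0,1]$. Theorem 2.4 does not use this condition. To obtain a rate for another model, it is enough to bound its redundancy and the quantities $\tau$, $\beta$ and $J$.

Finally, the estimator adapts to the memory of the process, but its error bound depends on that memory. Theorems 2.3(i) and 2.5 show that a uniform error guarantee needs an assumption beyond β-mixing, however fast the mixing is.
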